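# WHEN IS THE BIAS OF Q-LEARNING MONOTONE IN SELECTION–EVALUATION OVERLAP? A CHARACTERIZATION BY STABLE LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble of $M$ value estimates can select an action with $N$ members and evaluate it with all $M$. For two actions with independent, equal-variance Gaussian errors, the resulting bias is known to increase with the overlap $N$ and to vanish at exactly one point. We determine the noise laws for which this monotonicity holds in general. It holds for any number of actions, any means and any dependence across actions whenever the errors are jointly stable with a finite mean, which includes Gaussian errors with arbitrary covariance. Conversely, a noise law that gives monotone bias for three independent actions, at all means, scales and ensemble sizes, must be stable. Among laws with finite variance, only the Gaussian qualifies, and three actions cannot be reduced to two. We also find the zero-bias overlap at both low and high signal-to-noise ratio (SNR), and show that it need not increase with SNR. Finally, for a class of Markov decision processes, we prove that the leading bias of the learning algorithm itself is monotone in the overlap, without assuming Gaussian rewards.

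## 1 INTRODUCTION

Q-learning overestimates because one noisy table both picks an action and scores it. Double Q-learning separates these roles and tends to underestimate (van Hasselt, 2010). The paper introducing Selective-Overlap Q-learning (Anonymous, 2027), cited below as [SOQ], interpolates between the two behaviors by letting $N$ of the $M$ evaluators take part in selection. Its central result, Proposition 1, says that the signed bias increases with $N$ and crosses zero once. Its Proposition 2 locates the crossing at low SNR.

Both results rest on a closed formula for two independent Gaussian actions of equal variance, and correlated estimates are left open. Some restriction on the noise is unavoidable.

**Example 1.** *Let $M=3$. Action 1 pays $2$ with probability $0.88$ and $-3$ otherwise, and action 2 always pays $0$. The best mean is $1.4$. For $N=1,2,3$, the expected estimates are*
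$$\frac{0.88\,(2+2.8)}{3},\qquad \frac{0.88^2\,(4+1.4)}{3},\qquad \frac{6\cdot0.88^3+3\cdot0.88^2\cdot0.12}{3}.$$
*The biases are $+0.008$, $-0.00608$ and $+0.055872$. Raising the overlap from one to two turns overestimation into underestimation.*

We identify the exact restriction for location–scale noise. Theorem 1 extends monotonicity and the unique crossing to arbitrarily many correlated actions with stable errors. Theorem 2, our main result, shows that stability is also necessary, assuming only a finite mean. Theorem 3 extends the low-SNR formula of [SOQ] and finds three different regimes at high SNR. Theorem 4 carries monotonicity from the static estimator to the bootstrapped learning algorithm.

## 2 RELATED WORKS

Van Hasselt (2013) analyzes the maximum and cross-validation estimators of a maximal mean, and Viakhirev et al. (2026) prove sharp bounds on their biases. Li et al. (2026) interpolate between the two by varying the size of a candidate action set. De la Peña et al. (2026) decompose the expected maximum of random walks into one-step increments, which are related to the first term in our Lemma 1. The overlap estimator, and the splitting of its bias into selected noise and selection regret, are from [SOQ].

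Whether more samples improve a selection is an old question (Bofinger, 1985), and empirical risk minimization can get worse with more data (Loog et al., 2019). The peakedness theorem of Proschan (1965) gives a positive answer for two actions with symmetric log-concave noise. Our sufficiency proof uses a standard exchange argument, similar in spirit to the monotonicity of softmax targets in the temperature (Song et al., 2019).

Our necessity proof builds on an idea of Kotlarski (1967): ratios of three independent positive variables can identify their laws. Yellott (1977) proves a related uniqueness theorem for choice models with three alternatives, and Evans et al. (2016) study winning probabilities in scale families. In our problem, ratio information must first be extracted from inequalities. It then arrives as a mixture of the positive and negative parts of the noise, whose transforms may vanish, so Kotlarski's theorem does not apply directly.

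For ordinary Q-learning with constant step size $\alpha$, bias of order $\sqrt\alpha$ under tied actions is established by Zhang et al. (2024) and Zhang & Xie (2026). Theorem 4 computes the corresponding coefficient for the overlap target, which is discontinuous in the tables, and orders it in $N$.

## 3 THEORETICAL ANALYSIS OF OVERLAP MONOTONICITY

### 3.1 Overlap Estimator and Monotonicity under Stable Errors

There are $K\ge2$ actions with means $\mu\in\mathbb R^K$. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Ensemble member $i$ reports $X_i=\mu+\xi_i$, where the $\xi_i$ are independent copies of an integrable, centered vector $\xi$. The coordinates of $\xi$ may be dependent.

By exchangeability, a uniformly random selection subset may be replaced by the first $N$ members. Let $S_N=X_1+\dots+X_N$, and let $\hat a_N$ maximize $S_N(a)$, with ties broken uniformly. Define the bias and the selection regret by
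$$B_M(N)=\frac1M\,\mathbb E\,S_M(\hat a_N)-\mu^*,\qquad R_N=\mathbb E\,\Delta_{\hat a_N}.$$
We call the model *overlap-monotone* if $B_M$ is nondecreasing on $\{1,\dots,M\}$ for every $M$.

**Lemma 1.** *(Proof in Appendix A.1.) For $0<n<n'\le M$,*
$$M\,[B_M(n')-B_M(n)]=\mathbb E\Big[\max_aS_{n'}(a)-S_{n'}(\hat a_n)\Big]+(M-n')(R_n-R_{n'}).\tag{1}$$
*A model is overlap-monotone if and only if $R_N$ is nonincreasing in $N$.*

A centered vector $\xi$ is *$p$-stable*, for $1<p\le2$, if $\xi_1+\dots+\xi_n$ has the law of $n^{1/p}\xi$ for every $n$. The case $p=2$ consists of all centered Gaussian vectors. We call $\xi$ *regular* if no two of its coordinates are almost surely equal.

A $p$-stable vector generates a Lévy process $L$ with $L(t)\overset d=t^{1/p}\xi$. Setting $S_t=t\mu+L(t)$ extends $B_M$ to real $N\in(0,M]$. For two Gaussian actions, this is the continuous extension used in [SOQ].

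**Theorem 1.** *(Proof in Appendix A.2.) Let $\xi$ be $p$-stable with $1<p\le2$. For every $K$ and $\mu$, the model is overlap-monotone. If $\xi$ is regular, then:*

1. *$B_M$ is continuous and strictly increasing on $(0,M]$.*
2. *$B_M(M)>0$ and $B_M(0+)=-\bar\Delta$, where $\bar\Delta=\mathbb E\,\Delta_{\arg\max_a\xi(a)}$.*
3. *$B_M$ has a zero $N^*\in(0,M)$ if and only if $\bar\Delta>0$, and the zero is unique.*

The condition $\bar\Delta>0$ holds whenever the means are not all equal and $\xi$ has full support. Taking $K=2$ and $\xi\sim\mathcal N(0,\sigma^2I)$ recovers [SOQ, Proposition 1]. Singular covariances are allowed, including those produced by Gaussian parameter errors in a linear value model.

Monotonicity also survives an error shared by the whole ensemble. If $X_i=\mu+\eta+\xi_i$, where $\eta$ is any integrable vector independent of the $\xi_i$, apply the theorem conditionally on $\eta$ and average.

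### 3.2 Exact Characterization of the Admissible Noise Laws

**Theorem 2.** *(Proof in Appendix A.3.) Let $F$ be a nondegenerate law on $\mathbb R$ with mean zero, and let $\zeta_1,\zeta_2,\dots$ be independent with law $F$. The following are equivalent.*

1. *Every three-action model $X(a)=\mu_a+\sigma_a\zeta_a$, with $\mu_a\in\mathbb R$ and $\sigma_a>0$, is overlap-monotone.*
2. *Every model $X=\mu+A(\zeta_1,\dots,\zeta_d)^\top$, with arbitrary $K$, $d$, $\mu$ and $A\in\mathbb R^{K\times d}$, is overlap-monotone.*
3. *$F$ is $p$-stable for some $p\in(1,2]$.*

*If $F$ has finite variance, these conditions hold if and only if $F$ is Gaussian. The equivalence fails if three actions are replaced by two: every symmetric log-concave $F$ makes all two-action location–scale models overlap-monotone.*

The theorem assumes no density, symmetry or second moment. Uniform, logistic and Laplace errors, for example, give monotone bias in every two-action problem. For each of them there is nevertheless a three-action problem and an $N$ with $B_M(N+1)<B_M(N)$ for all large $M$.

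The cross-validation estimator with $N$ selection samples has bias $-R_N$. By Lemma 1, Theorem 2 therefore also characterizes the noise laws for which a larger selection sample never worsens its underestimation.

### 3.3 The Zero-Bias Overlap at Low and High SNR

Fix $M$, a regular $p$-stable $\xi$, and a gap profile $\delta\ge0$ with $\min_a\delta_a=0$. Let $\Delta=\varepsilon\delta$, so that $\varepsilon$ is the SNR. Put
$$\bar\delta=\mathbb E\,\delta_{\arg\max_a\xi(a)},\qquad \bar w=\mathbb E\max_a\xi(a)>0.$$

**Theorem 3.** *(Proof in Appendix A.4.) Suppose $\bar\delta>0$. As $\varepsilon\to0$,*
$$N^*=\Big(\frac{M\bar\delta\,\varepsilon}{\bar w}\Big)^p\big(1+O(\varepsilon^p)\big).\tag{2}$$
*As $\varepsilon\to\infty$, the following hold.*

*(a) If $p=2$ and the optimal action $a^*$ is unique, then*
$$M-N^*\sim\max_{a\ne a^*}\frac{\operatorname{Var}(\xi(a)-\xi(a^*))}{\Delta_a^2}.$$

*(b) If $p<2$, $a^*$ is unique, and $\liminf_{x\to\infty}x^p\Pr(\xi(a)-\xi(a^*)>x)>0$ for some $a$, then $N^*\to(1-1/p)M$.*

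*(c) If at least two actions are optimal, then $N^*\to0$.*

*Moreover, for three independent standard Gaussian errors, there is a profile with a unique optimal action for which $N^*$ is not monotone in $\varepsilon$.*

For two independent standard Gaussians and $\delta=(0,1)$, we have $\bar\delta=1/2$ and $\bar w=1/\sqrt\pi$. Equation (2) then becomes [SOQ, Proposition 2], with the same error term.

Part (a) justifies nearly full overlap at high SNR for Gaussian errors and a unique optimum. Parts (b) and (c) show that both qualifications matter. The tail condition in (b) is automatic for independent, positively scaled copies of one stable law. In that case the limiting zero-bias overlap is less than half the ensemble.

### 3.4 Monotone Bias under Tabular Learning

Theorem 1 of [SOQ] shows that, with Robbins–Monro step sizes, every overlap leads to the same limit. With a constant step size, the overlap determines the leading bias.

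Consider a finite MDP with bounded rewards, kernel $P$, discount $\gamma\in(0,1)$, optimal values $Q^\star,V^\star$, and optimal action sets $\mathcal A_0(s)$. We make three assumptions.

- **(A1)** The actions in $\mathcal A_0(s)$ share a next-state law $P_0(\cdot\mid s)$.
- **(A2)** $\sigma^2(s,a)=\operatorname{Var}(r+\gamma V^\star(s')\mid s,a)$ is positive for $a\in\mathcal A_0(s)$.
- **(A3)** State–action pairs are sampled independently from a full-support law $\nu$, and $\nu(s,\cdot)$ is constant on $\mathcal A_0(s)$.

Let the step size be $\alpha\in(0,1]$. To include gaps comparable to the estimation noise, lower each reward by $\sqrt\alpha\,d(s,a)$, where $d\ge0$ is fixed and $\min_{a\in\mathcal A_0(s)}d(s,a)=0$. This leaves $V^\star$ unchanged and gives optimal action values $Q^\star_\alpha=Q^\star-\sqrt\alpha\,d$. The choice $d=0$ is allowed.

The fixed-overlap algorithm of [SOQ] keeps $M$ tables with mean $\bar Q_t$, started from fixed values. Given a transition $(s,a,r,s')$, it finds the action $\hat a_t(s')$ that is greedy for the mean of $N$ uniformly sampled tables. It then draws an independent uniform index $j$ and sets
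$$Q^j_{t+1}(s,a)=(1-\alpha)Q_t^j(s,a)+\alpha\big[r+\gamma\bar Q_t(s',\hat a_t(s'))\big].$$
Let $b_N(s)$ be the static bias $B_M(N)$ for independent estimates $\mathcal N(-d(s,a),\sigma^2(s,a)/2)$, $a\in\mathcal A_0(s)$. It is zero if $|\mathcal A_0(s)|=1$.

**Theorem 4.** *(Proof in Appendix B.) Assume (A1)–(A3), and put $\beta_N=\gamma P(I-\gamma P_0)^{-1}b_N$. For every table $j$ and state–action pair $x$,*
$$\lim_{\alpha\to0}\ \limsup_{t\to\infty}\ \left|\frac{\mathbb E\,Q_t^j(x)-Q_\alpha^\star(x)}{\sqrt\alpha}-\beta_N(x)\right|=0.$$
*The coefficient $\beta_N(x)$ is nondecreasing in $N$. It is strictly increasing if, after taking $x$ and then acting optimally, a state with $|\mathcal A_0(s)|\ge2$ can be reached.*

In a uniformly sampled self-loop bandit, $\beta_N=\gamma b_N/(1-\gamma)$. The leading bias of the learned values then changes sign at the zero-bias overlap of the static Gaussian model, whatever the bounded reward distributions are.

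## 4 LIMITATIONS

The necessity in Theorem 2 uses unequal noise scales and arbitrarily large ensembles. We do not classify the admissible laws for equal scales, for a fixed $M$, or for noise whose shape depends on the mean. Theorem 4 is a small-step-size result and requires competing actions to share a transition law and a sampling rate. All results concern fixed overlap, and none establishes optimality of the adaptive controller in [SOQ].

## 5 CONCLUSION

For location–scale errors, overlap is a monotone control of bias in every problem exactly when the noise is stable. In that case neither the number of actions nor their correlation affects monotonicity. The location of the zero-bias overlap is more delicate, because at high SNR it depends on the tails of the noise and on ties among the best actions.

## REFERENCES

Anonymous. Controlling the overestimation bias of Q-learning from an action-selection and action-evaluation overlap perspective. Submitted to ICLR, 2027. [SOQ]

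E. Bofinger. Monotonicity of the probability of correct selection or are two heads better than one? *J. Royal Statistical Society B*, 47, 1985.

V. H. de la Peña, F. Lin, and V. K. de la Peña. A selection premium decomposition for the expected maximum of random walks. arXiv:2602.19481, 2026.

S. N. Evans, R. L. Rivest, and P. B. Stark. Leading the field: Fortune favors the bold in Thurstonian choice models. arXiv:1409.5924v2, 2016.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Mathematics*, 20:69–76, 1967.

P. Li, T. Tan, H. Xie, X. Shi, and M. Shang. Revisiting overestimation bias problem of Q-learning: Settling large discrete action space via action intersection. arXiv:2608.12912, 2026.

M. Loog, T. Viering, and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

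F. Proschan. Peakedness of distributions of convex combinations. *Annals of Mathematical Statistics*, 36:1703–1706, 1965.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

Z. Song, R. Parr, and L. Carin. Revisiting the softmax Bellman operator: New benefits and new perspective. *ICML*, 2019.

H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Mathematical Psychology*, 15:109–144, 1977.

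Y. Zhang, D. Huo, Y. Chen, and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

## A PROOFS FOR THE OVERLAP ESTIMATOR

We use these standard facts about stable laws (Sato, 1999).

- A nondegenerate stable law has index $p\le2$, and it has a finite mean only if $p>1$.
- For $1<p\le2$, a nondegenerate real stable variable has a bounded density and is unbounded in both directions.
- A stable vector of index $p<2$ satisfies $\Pr(\|\xi\|_\infty>x)\le Cx^{-p}$.

The second fact applies to every difference $\xi(a)-\xi(b)$, $a\ne b$, of a regular $p$-stable vector.

### A.1 Proof of Lemma 1

The increment $S_M-S_{n'}$ has mean $(M-n')\mu$ and is independent of $\hat a_n$ and $\hat a_{n'}$. Hence, for $k\in\{n,n'\}$,
$$\mathbb E\,S_M(\hat a_k)=\mathbb E\,S_{n'}(\hat a_k)+(M-n')(\mu^*-R_k).$$
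Subtracting gives (1). The same argument applies at real times to a Lévy process.

The first term on the right of (1) is finite, nonnegative and independent of $M$. If $R$ is nonincreasing, (1) is therefore nonnegative. If $R_{n+1}>R_n$ for some $n$, then (1) with $n'=n+1$ is negative for all large $M$. ∎

### A.2 Proof of Theorem 1

For $\tau>0$, let $a(\tau)$ maximize $\tau\xi(a)-\Delta_a$, with ties broken uniformly. Define
$$R(\tau)=\mathbb E\,\Delta_{a(\tau)},\qquad w(\tau)=\mathbb E\,\xi(a(\tau)),$$
$$G(\tau)=\mathbb E\max_a\big(\tau\xi(a)-\Delta_a\big)=\tau w(\tau)-R(\tau).\tag{3}$$
Put $\tau_N=N^{1/p-1}$. Since $S_N/N\overset d=\mu+\tau_N\xi$ and the noise after time $N$ is independent and centered,
$$R_N=R(\tau_N),\qquad B_M(N)=\frac{N^{1/p}}M\,w(\tau_N)-R(\tau_N).\tag{4}$$

**Monotonicity.** Let $\tau<\tau'$, $a=a(\tau)$ and $a'=a(\tau')$. Optimality gives
$$\xi(a)-\Delta_a/\tau\ge\xi(a')-\Delta_{a'}/\tau,\qquad \xi(a')-\Delta_{a'}/\tau'\ge\xi(a)-\Delta_a/\tau'.$$
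Adding yields $(1/\tau-1/\tau')(\Delta_{a'}-\Delta_a)\ge0$. Thus $R(\tau)$ is nondecreasing. Since $\tau_N$ decreases in $N$, $R_N$ is nonincreasing, and Lemma 1 applies.

**Strictness and continuity.** Assume regularity. Given $S_n$, the increment on $(n,n']$ lets another action overtake $\hat a_n$ with positive probability, because increment differences are unbounded. The first term of (1) is therefore positive. At each fixed $\tau$ the maximizer is almost surely unique, so $R$ and $w$ are continuous by dominated convergence.

**Endpoints.** As $N\to0$, we have $\tau_N\to\infty$ and $a(\tau_N)\to\arg\max_a\xi(a)$ almost surely. Since $|w|\le\mathbb E\|\xi\|_\infty$, (4) gives $B_M(0+)=-\bar\Delta$.

For an optimal action $a^*$, centering gives
$$G(\tau)=\mathbb E\,g(\tau\xi),\qquad g(x)=\max_a\big(x(a)-x(a^*)-\Delta_a\big)\ge0.\tag{5}$$
Differences are unbounded, so $G>0$ and $B_M(M)=G(\tau_M)>0$. The claim about the zero follows from continuity and strict monotonicity. ∎

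### A.3 Proof of Theorem 2

If $F$ is $p$-stable, so is $A(\zeta_1,\dots,\zeta_d)^\top$. Theorem 1 thus gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Assume statement 1. Let $Z^{(N)}$ be a sum of $N$ independent $F$-variables, with distribution function $F_N$. Subscripts on a random variable denote independent copies.

**Step 1: winning probabilities at equal means do not depend on $N$.** Fix $\sigma_1,\sigma_2,\sigma_3>0$ and put
$$\pi_N^+=\Pr\Big(\sigma_1Z_1^{(N)}\ge\max\big\{\sigma_2Z_2^{(N)},\sigma_3Z_3^{(N)}\big\}\Big).$$
Let $\pi_N^-$ be the same probability with strict inequality.

For $\mu=(\varepsilon,0,0)$, we have $R_N/\varepsilon=1-\Pr(\hat a_N=1)\to1-\pi_N^+$ as $\varepsilon\downarrow0$. For $\mu=(-\varepsilon,0,0)$, we have $R_N/\varepsilon\to\pi_N^-$. By Lemma 1, $\pi_N^+$ is nondecreasing and $\pi_N^-$ is nonincreasing. Their difference is therefore nonnegative and nondecreasing.

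The difference is also at most $\sup_x\Pr(Z^{(N)}=x)$. For sums of nondegenerate i.i.d. variables, this supremum is $O(N^{-1/2})$ by the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). Hence $\pi_N^+=\pi_N^-$ for every $N$, and the common value is constant in $N$.

An atom of $F$ would make $\pi_1^+>\pi_1^-$ at equal scales. So $F$, and hence each $F_N$, is continuous. Writing $u=\sigma_1/\sigma_2$ and $v=\sigma_1/\sigma_3$, we conclude that
$$H(u,v)=\int F_N(ux)F_N(vx)\,dF_N(x)$$
does not depend on $N$ for $u,v>0$. By dominated convergence, the same holds for the limiting values with $u$ or $v$ in $\{0,\infty\}$.

**Step 2: passing to logarithms.** The probability $\theta_+=\Pr(Z^{(N)}>0)=H(\infty,\infty)$ does not depend on $N$. It lies in $(0,1)$ because $F$ is centered and nondegenerate. Put $\theta_-=1-\theta_+=F_N(0)$.

Let $Y^\pm$ have the law of $\log|Z^{(N)}|$ conditional on $\pm Z^{(N)}>0$, and let $f_N^\pm$ be its characteristic function. For $\pm x>0$,
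$$F_N(e^yx)-\theta_-=\pm\,\theta_\pm\Pr\big(Y^\pm\le y+\log|x|\big).$$
Integrating gives
$$H(e^y,\infty)-H(0,\infty)=\theta_+^2\Pr(Y_2^+-Y_1^+\le y)\tag{6}$$
and
$$\begin{aligned}&H(e^y,e^z)-H(e^y,0)-H(0,e^z)+H(0,0)\\&\qquad=\sum_\pm\theta_\pm^3\Pr\big(Y_2^\pm-Y_1^\pm\le y,\ Y_3^\pm-Y_1^\pm\le z\big).\end{aligned}\tag{7}$$
By (6), the law of $Y_2^+-Y_1^+$ does not depend on $N$. Letting $z\to\infty$ in (7) gives the same for $Y_2^--Y_1^-$. Thus $|f_N^+|$ and $|f_N^-|$ do not depend on $N$.

Define
$$T_N^\pm(s,t)=\theta_\pm^3\,f_N^\pm(s)f_N^\pm(t)\overline{f_N^\pm(s+t)}.$$
Taking the Fourier transform of the measure in (7) shows that $C=T_N^++T_N^-$ does not depend on $N$ either.

**Step 3: among any three sample sizes, two give the same law up to scale.** Choose a closed square $D$ around the origin on which $C(s,t)$, $f_N^\pm(s)$, $f_N^\pm(t)$ and $f_N^\pm(s+t)$ are nonzero. By Step 2, one square works for all $N$.

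Fix $(s,t)\in D$. The distances from $T_N^+(s,t)$ to the two distinct points $0$ and $C(s,t)$ do not depend on $N$. Two circles with distinct centers meet in at most two points, so $T_N^+(s,t)$ takes at most two values as $N$ varies.

Now take three distinct sample sizes. The three closed sets $\{T_n^+=T_m^+\}$, one for each pair, cover $D$. One of them must contain an open rectangle inside $D$. For that pair $n<m$, we also have $T_n^-=T_m^-$ on the rectangle. Drop the sign from the notation and multiply by $f_n(s+t)f_m(s+t)/|f_n(s+t)|^2$. For either sign, this gives
$$f_n(s)f_n(t)f_m(s+t)=f_m(s)f_m(t)f_n(s+t)\tag{8}$$
on the rectangle.

The finite mean of $F$ gives $\mathbb E e^{Y^\pm}<\infty$. Hence $f_N^\pm(z)=\mathbb E e^{izY^\pm}$ is continuous on the strip $-1\le\operatorname{Im}z\le0$ and holomorphic in its interior. A function with these two properties that vanishes on a real interval vanishes identically, by Schwarz reflection and the identity theorem. Apply this to the difference of the two sides of (8), first in $s$ and then in $t$. It follows that (8) holds on all of $\mathbb R^2$.

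Near zero, $\chi=f_m/f_n$ is continuous, has modulus one, and satisfies $\chi(s+t)=\chi(s)\chi(t)$. Thus $\chi(s)=e^{ibs}$ near zero for some real $b$. The same uniqueness principle gives $f_m(s)=e^{ibs}f_n(s)$ for all real $s$.

So the positive and negative conditional laws of $Z^{(m)}$ are those of $Z^{(n)}$ scaled by factors $e^{b_+}$ and $e^{b_-}$. At both sample sizes, centering says $\theta_+\mathbb Ee^{Y^+}=\theta_-\mathbb Ee^{Y^-}$. This forces $b_+=b_-$, and therefore
$$Z^{(m)}\overset d=cZ^{(n)}\quad\text{for some }c>0.\tag{9}$$

**Step 4: stability.** Let $\varphi$ be the characteristic function of $F$. We first note that, for $c>0$,
$$|\varphi(ct)|=|\varphi(t)|^r\ \text{for all }t,\ \text{with } r>1,\quad\text{implies}\quad c>1.\tag{10}$$
Indeed, nondegeneracy provides $t>0$ with $|\varphi(t)|<1$ and $|\varphi|\ge1/2$ on $[0,t]$. If $c\le1$, then $1/2\le|\varphi(c^jt)|=|\varphi(t)|^{r^j}\to0$, a contradiction.

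Apply Step 3 to $\{1,k,k^2\}$ for $k=2,3$. Equation (9) gives $\varphi(c_kt)^n=\varphi(t)^m$ with $r_k=m/n\in\{k,k^2\}$, and $c_k>1$ by (10). A zero of $\varphi$ at $t$ would produce zeros at $t/c_k^j\to0$, so $\varphi$ has no zeros. Write $\varphi=e^\psi$ with $\psi$ continuous and $\psi(0)=0$. Uniqueness of the continuous logarithm gives $\psi(c_kt)=r_k\psi(t)$.

The pairs $(\log c,\log r)$ with $\psi(c\,\cdot)=r\psi$ form an additive subgroup of $\mathbb R^2$. By (10), it avoids the open quadrant $\{\log c<0<\log r\}$. A lattice of rank two meets every open quadrant, so the pairs for $k=2,3$ lie on one line $\log r=p\log c$, with $p>0$.

Since $\log r_2/\log r_3$ is irrational, these pairs generate a dense subgroup of that line. By continuity, $\psi(ct)=c^p\psi(t)$ for all $c>0$. Thus $Z^{(N)}\overset d=N^{1/p}Z^{(1)}$ for all $N$. Nondegeneracy and the finite mean give $p\in(1,2]$, which proves $1\Rightarrow3$. Among these laws, only the Gaussian has finite variance.

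**Two actions.** Proschan (1965) proves that if $D_1,D_2,\dots$ are i.i.d. with a symmetric log-concave density, then $\Pr(N^{-1}\sum_{i\le N}D_i>x)$ is nonincreasing in $N$ for each $x>0$. If $F$ is symmetric and log-concave, so is the law of $D=\sigma_2\zeta_2-\sigma_1\zeta_1$. For a gap $\Delta>0$,
$$R_N=\Delta\Pr\Big(N^{-1}\sum_{i\le N}D_i>\Delta\Big)$$
is then nonincreasing. For a zero gap, $R_N=0$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Use $a(\tau),R,w,G,g$ from Appendix A.2 with $\delta$ in place of $\Delta$, and set $\tau=(N^*)^{1/p-1}/\varepsilon$. By (3) and (4), the zero-bias equation has the equivalent forms
$$(N^*)^{1/p}=M\varepsilon\,\frac{R(\tau)}{w(\tau)},\qquad \frac{N^*}M=1-\frac{G(\tau)}{\tau w(\tau)},\qquad M-N^*=N^*\frac{G(\tau)}{R(\tau)}.\tag{11}$$
Here $0<w(\tau)\le\bar w$, since $\tau w=G+R>0$.

We also have $R>0$ everywhere. Since $\bar\delta>0$, some suboptimal coordinate of $\xi$ exceeds all others by a fixed margin $c>0$ with positive probability. This can happen in $n$ independent copies at once, so by stability the margin $n^{1-1/p}c$ also has positive probability. For large $n$, that margin overcomes any fixed gap.

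**Low SNR.** Since $N^*\le M$, we have $\tau\to\infty$ as $\varepsilon\to0$. Optimality of $a(\tau)$ gives
$$0\le\max_a\xi(a)-\xi(a(\tau))\le\|\delta\|_\infty/\tau.$$
Thus $w(\tau)=\bar w+O(1/\tau)$. Pairwise differences have bounded densities, so $a(\tau)\ne\arg\max_a\xi(a)$ has probability $O(1/\tau)$. Hence $R(\tau)=\bar\delta+O(1/\tau)$.

The first form of (11) now gives
$$N^*=(M\bar\delta\varepsilon/\bar w)^p\big(1+O(1/\tau)\big).$$
In particular $N^*=O(\varepsilon^p)$, so $1/\tau=\varepsilon(N^*)^{1-1/p}=O(\varepsilon^p)$. This proves (2).

**Preliminaries at high SNR.** If $\tau\ge\tau_0>0$, then (11) gives $M^{1/p}\ge M\varepsilon R(\tau_0)/\bar w$. Hence $\tau\to0$ as $\varepsilon\to\infty$.

Using the action $a(\tau)$ at noise level $\lambda\tau$ shows that
$$G(\lambda\tau)\ge G(\tau)+(\lambda-1)\tau w(\tau)\qquad(\lambda>0).\tag{12}$$
Suppose $G(\tau)\sim c\tau^q$ as $\tau\to0$, with $c>0$. Divide (12) by $G(\tau)$, let $\tau\to0$, and then let $\lambda\to1$ from each side. This gives $\tau w(\tau)/G(\tau)\to q$, and so
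$$N^*/M\to1-1/q.\tag{13}$$

**Part (c).** By dominated convergence, $G(\tau)/\tau\to\mathbb E\max_{a:\delta_a=0}\xi(a)$. The limit is positive by regularity. Apply (13) with $q=1$.

**Part (b).** If $L$ has Lévy measure $\Lambda$, then $t^{-1}\mathbb Eh(L(t))\to\int h\,d\Lambda$ as $t\downarrow0$ for every bounded continuous $h$ vanishing near zero (Sato, 1999, Corollary 8.9). Since $a^*$ is unique, this applies to $h=\min(g,T)$ with $t=\tau^p$.

The bound $g(x)\le2\|x\|_\infty$ and the stable tail estimate give
$$\tau^{-p}\,\mathbb E\big(g(\tau\xi)-T\big)_+\le C'T^{1-p}$$
uniformly in $\tau$. Letting $T\to\infty$ shows that $G(\tau)/\tau^p$ has a finite limit. The limit is positive by the tail assumption, because $G(\tau)\ge\delta_a\Pr(\xi(a)-\xi(a^*)>2\delta_a/\tau)$. Apply (13) with $q=p$.

**Part (a).** Put $v_a=\operatorname{Var}(\xi(a)-\xi(a^*))$ and $z=\min_{a\ne a^*}\delta_a/\sqrt{v_a}$. Write $\xi=\varrho\,\Sigma^{1/2}\Theta$, where $\Sigma$ is the covariance, $\Theta$ is uniform on the unit sphere, and $\varrho$ is an independent chi variable with $K$ degrees of freedom.

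The function $r\mapsto\mathbb Eg(r\Sigma^{1/2}\Theta)$ is convex and Lipschitz on $[0,\infty)$. It vanishes exactly on $[0,z]$, because the difference between coordinates $a$ and $a^*$ of $\Sigma^{1/2}\Theta$ has essential supremum $\sqrt{v_a}$. It therefore equals $\int(r-b)_+\,\kappa(db)$ for a finite positive measure $\kappa$ whose support has minimum $z$.

It follows that $G$ is differentiable, and (12) gives $G'=w$. Using $R=\tau G'-G$,
$$G(\tau)=\int\mathbb E(\tau\varrho-b)_+\,\kappa(db),\qquad R(\tau)=\int b\Pr(\tau\varrho>b)\,\kappa(db).$$
The chi tail satisfies $\Pr(\varrho>x)\sim c_Kx^{K-2}e^{-x^2/2}$, and hence $\mathbb E(\varrho-x)_+\sim\Pr(\varrho>x)/x$. Applying this uniformly over $x=b/\tau\ge z/\tau$ gives
$$\frac{G(\tau)}{R(\tau)}=(1+o(1))\,\tau^2\int b^{-2}\,\kappa_\tau(db),$$
where $\kappa_\tau$ is the probability measure proportional to $b\Pr(\tau\varrho>b)\,\kappa(db)$.

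For each $\eta>0$, we have $\kappa([z,z+\eta])>0$ and
$$\sup_{b\ge z+2\eta}\frac{b\Pr(\tau\varrho>b)}{\Pr(\tau\varrho>z+\eta)}\to0.$$
So $\kappa_\tau$ concentrates at $z$, and $G/R\sim\tau^2/z^2$. Since $N^*\tau^2=\varepsilon^{-2}$, the last form of (11) gives $M-N^*\sim(\varepsilon z)^{-2}$.

**Nonmonotonicity in SNR.** Take three independent standard Gaussians and $\delta=(0,0,1)$. By (c), there are $\varepsilon_1>1$ and $n$ with $N^*(\varepsilon_1)<n<N^*(1)$. Thus $B_M(n)$ is positive at SNR $\varepsilon_1$ and negative at SNR $1$.

The bias is continuous in $\delta$, so both signs persist for $\delta=(0,\eta,1)$ with small $\eta>0$. For this profile $N^*(\varepsilon_1)<N^*(1)$, while $N^*\to M$ by (a). ∎

## B PROOF OF THE TABULAR BIAS EXPANSION

We prove Theorem 4. Write $y=O_2(h)$ if $\limsup_t(\mathbb E\|y_t\|_\infty^2)^{1/2}\le Ch$ with $C$ independent of $\alpha$. We repeatedly use the following estimate. If $m_t$ is a martingale difference sequence and $\lambda\in(0,1]$ is fixed, then
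$$y_{t+1}=(1-\alpha\lambda)y_t+\alpha m_{t+1}\ \text{ and }\ m=O_2(h)\quad\Longrightarrow\quad y=O_2(\sqrt\alpha\,h).\tag{14}$$
This holds because $\mathbb Ey_{t+1}^2\le(1-\alpha\lambda)\mathbb Ey_t^2+\alpha^2\mathbb Em_{t+1}^2$.

**Decomposition.** The selector subset and tie-breaking variables are independent of the transition, so we draw them first. Then
$$e_t(s)=\bar Q_t(s,\hat a_t(s))-V^\star(s)$$
is defined for every state before the transition is sampled.

Write $Q_t^j-Q_\alpha^\star=U_t^j+W_t^j$ with $U_0=0$. When entry $(x,j)$ is updated, set
$$U\leftarrow(1-\alpha)U+\alpha\zeta_t,\qquad W\leftarrow(1-\alpha)W+\alpha\gamma e_t(s'),$$
where $\zeta_t=r+\gamma V^\star(s')-Q_\alpha^\star(x)$. Given $x$, this noise is bounded and centered, and its law does not depend on $\alpha$. In particular, $\mathbb EU_t=0$. Bounded rewards and convex updates keep $Q$, $U$, $W$ and $e$ bounded uniformly in $t$ and $\alpha$.

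With $\lambda_x=\nu(x)/M$,
$$W_{t+1}^j(x)=(1-\alpha\lambda_x)W_t^j(x)+\alpha\lambda_x\gamma(Pe_t)(x)+\alpha m_{t+1}^j(x),\tag{15}$$
where $m$ is a martingale difference sequence with $\|m_{t+1}\|_\infty\le2(\|W_t\|_\infty+\|e_t\|_\infty)$.

**Errors have size $\sqrt\alpha$.** Estimate (14) with $h=1$ gives $U=O_2(\sqrt\alpha)$. It gives the same bound for $W^j(x)-W^k(x)$, because the term $Pe_t$ cancels. Hence
$$D_t=\max_j\|Q_t^j-\bar Q_t\|_\infty=O_2(\sqrt\alpha).$$
The selector mean is within $D_t$ of $\bar Q_t$, so the selected action loses at most $2D_t$, as in [SOQ, Proposition 4]. Thus
$$\|e_t\|_\infty\le\|U_t\|_\infty+\|W_t\|_\infty+2D_t.$$

Let $W'$ solve (15) from zero with the term $Pe_t$ removed, and put $W''=W-W'$. By (14), $W'=O_2(\sqrt\alpha)$. With $c=(1-\gamma)\min_x\lambda_x$,
$$\|W''_{t+1}\|_\infty\le(1-\alpha c)\|W''_t\|_\infty+\alpha\big(\|U_t\|_\infty+\|W'_t\|_\infty+2D_t\big).$$
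Minkowski's inequality gives $W''=O_2(\sqrt\alpha)$. Therefore $W$, $e$ and $m$ are all $O_2(\sqrt\alpha)$.

**Bootstrapping shifts competing actions equally.** By (A1) and (A3), both $\lambda_x$ and $(Pe_t)(x)$ are constant over $x=(s,a)$ with $a\in\mathcal A_0(s)$. Fix $a_0(s)\in\mathcal A_0(s)$ and put $\omega_t(s)=W_t^1(s,a_0(s))$. Subtract two copies of (15) and apply (14), now with $h=\sqrt\alpha$. This gives
$$W^j(s,a)-\omega(s)=O_2(\alpha)\qquad(a\in\mathcal A_0(s),\ j\le M).$$
For these actions,
$$\frac{Q_t^j(s,a)-V^\star(s)-\omega_t(s)}{\sqrt\alpha}=-d(s,a)+\frac{U_t^j(s,a)}{\sqrt\alpha}+O_2(\sqrt\alpha).\tag{16}$$

**Gaussian limit.** Given the schedule of updated entries, the entries of $U_t$ use disjoint sets of independent noises. Each entry is updated infinitely often. As $t\to\infty$, $U_t$ therefore converges in law to an array with independent entries of the form $\alpha\sum_{k\ge0}(1-\alpha)^k\zeta_k$. Such an entry has variance $\alpha\sigma^2(x)/(2-\alpha)$. By Lindeberg's theorem, the array divided by $\sqrt\alpha$ converges as $\alpha\to0$ to independent $\mathcal N(0,\sigma^2(x)/2)$ variables.

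Take any $\alpha_n\to0$ and any $t_n$ growing sufficiently fast. The array (16) then converges in law to the Gaussian model defining $b_N(s)$. An action outside $\mathcal A_0(s)$ has a gap bounded away from zero, so Chebyshev's inequality shows that it is selected with probability $O(\alpha)$.

Selection is unchanged by a common shift or positive rescaling, and the limiting model has no ties by (A2). By the continuous mapping theorem, $(e_t(s)-\omega_t(s))/\sqrt\alpha$ converges in law to the overlap estimator of that model, whose best mean is zero. The sequence is bounded in $L^2$, so its expectations converge as well. Hence
$$\limsup_{t\to\infty}\big\|\mathbb Ee_t-\mathbb E\omega_t-\sqrt\alpha\,b_N\big\|_\infty=o(\sqrt\alpha).\tag{17}$$

**Mean recursion.** Taking expectations in (15), with $\lambda_s=\lambda_{(s,a_0(s))}$,
$$\mathbb E\omega_{t+1}(s)=(1-\alpha\lambda_s)\mathbb E\omega_t(s)+\alpha\lambda_s\gamma(P_0\mathbb Ee_t)(s).$$
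Let $\omega^*$ solve $\omega^*=\gamma P_0(\omega^*+\sqrt\alpha\,b_N)$. By (17), for all large $t$,
$$\|\mathbb E\omega_{t+1}-\omega^*\|_\infty\le(1-\alpha c)\|\mathbb E\omega_t-\omega^*\|_\infty+\alpha\,o(\sqrt\alpha).$$
So $\mathbb Ee_t$ is eventually within $o(\sqrt\alpha)$ of
$$\omega^*+\sqrt\alpha\,b_N=\sqrt\alpha\,(I-\gamma P_0)^{-1}b_N.$$
Substituting into the expectation of (15) shows that $\mathbb EW_t^j(x)$ is eventually within $o(\sqrt\alpha)$ of $\sqrt\alpha\,\beta_N(x)$. Since $\mathbb EU_t=0$, this is the claimed expansion.

Finally, $\beta_N=\sum_{k\ge0}\gamma^{k+1}PP_0^k\,b_N$, with nonnegative weights that do not depend on $N$. By Theorem 1, $b_N(s)$ is strictly increasing in $N$ when $|\mathcal A_0(s)|\ge2$, and it is zero otherwise. Both monotonicity claims follow. ∎
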